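\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Weak Unitarity Outlasts Its Repair:\\ Sharp Time Generalization for Learned Schr\"odinger Propagators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimator of Patel, Subedi and Tewari for the Schr\"odinger evolution operator is only weakly unitary: it discards the mass that leaves the queried Fourier modes. We ask whether long-time prediction improves when this is repaired in the standard way, by passing to the nearest unitary matrix. We show that the repair reduces the worst-case prediction horizon to its square root. With $n$ exact samples and a static potential of smoothness $r$ on the torus of dimension $d\ge2$, the original estimator remains accurate for order $n^{2(r+2)/d}$ steps, and the repaired one for only order $n^{(r+2)/d}$ steps. We prove matching upper and lower bounds for every number of steps, and show that a separation occurs for a dense $G_\delta$ set of fixed potentials. The bounds replace the exponential error growth previously proved for Sobolev potentials by a sharp square-root law. We also show that one final low-pass filter squares the accumulated error, and that a randomized completion restores exact unitarity without shortening the horizon.
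\end{abstract}

\section{Introduction}

A surrogate for quantum dynamics is usually trained on one time step and then applied many times. Since the true evolution is unitary, it is natural to want a unitary surrogate. A surrogate that loses some probability at each step would seem bound to fail sooner than one that loses none.

Patel, Subedi and Tewari \cite{pst} learn the evolution operator $F$ by querying a solver on the $n=(2K+1)^d$ Fourier modes with $|k|_\infty\le K$. Their estimator $\Fh$ is isometric on the span of these modes and vanishes on its complement, a property they call weak unitarity. For potentials of finite Sobolev smoothness, their bound on the error after $q$ steps is exponential in $q$, so it is informative for $O(\log n)$ steps. They leave open whether this dependence can be improved.

Weak unitarity has an obvious remedy. One can fit a unitary matrix $U$ to the same samples by least squares. This is the Procrustes problem, and it is the method used in structure-preserving dynamic mode decomposition \cite{baddoo,colbrook}. In this work, we ask whether $U$ predicts further into the future than $\Fh$, and establish the following.

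\begin{itemize}
\item[(i)] \textbf{(A Square-Root Law)} The accumulated error of $\Fh$ grows like $\sqrt q$. Its coefficient is set by the smoothness of the potential, and the rate is sharp. This settles the question left open in \cite{pst}.
\item[(ii)] \textbf{(The Cost of the Repair)} The worst-case error of $U$ grows like $q$, with a coefficient of the same order. The effect does not require a potential that changes with $n$. For a Baire-generic potential, $U$ fails early on the ground state for infinitely many $n$.
\item[(iii)] \textbf{(Superconvergence)} Filtering the output of $\Fh^q$ once, after the last step, squares the accumulated error.
\item[(iv)] \textbf{(A Safe Repair)} Completing $\Fh$ to a unitary operator with one random phase retains the square-root law.
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case rates for an exact solver, a potential of smoothness $r\ge0$, and initial waves in $\Hc^s$ with $0<s\le r+2$. Errors are capped at order one. Every entry is sharp under the hypotheses of Theorem~\ref{thm:lower}.}
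\medskip
\begin{tabular}{lll}
\toprule
Predictor & Error within $q$ steps & Horizon\\
\midrule
Nearest unitary & $n^{-s/d}+q\,n^{-(r+2)/d}$ & $n^{(r+2)/d}$\\
Weakly unitary & $n^{-s/d}+\sqrt q\,n^{-(r+2)/d}$ & $n^{2(r+2)/d}$\\
Weakly unitary, filtered once & $n^{-s/d}+q\,n^{-2(r+2)/d}$ & $n^{2(r+2)/d}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

The closest result is the time generalization bound in Section 5 of \cite{pst}, which sums one-step errors along the trajectory. Even with the standard uniform bound on Sobolev norms for static potentials, that argument gives $q\,n^{-s/d}$. Colbrook \cite{colbrook} proves that the spectral measures and mode decompositions of the Procrustes approximation converge as the dictionary grows. Those results are consistent with ours, in which $q$ grows together with the dictionary. Recent multi-step error bounds for Koopman approximations include \cite{conradie,ehrhardt}. We know of no earlier sharp comparison between the horizons of a truncated propagator and its nearest unitary.

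Several of our tools come from elsewhere. The square-root accumulation of projection errors is the phenomenon behind the quantum union bound and gentle sequential measurement \cite{sen,gao,ov}, and Proposition~\ref{prop:weak} is a vector form of those results. Their tightness examples in \cite{ov} choose a new projection at each step, whereas we have one Fourier projection and one Hamiltonian. Our tail estimate iterates the Sylvester equation argument of Davis and Kahan \cite{dk}. The squaring under filtering is analogous to the doubled convergence order of Galerkin eigenvalues \cite{bo}. Dark states formed by matching eigenphases are well known for monitored quantum systems \cite{thiel,singh}, and resonant step sizes play a similar role for splitting methods \cite{df}. The random phase is the averaging device of Aleksandrov--Clark theory \cite{cmr}.

\section{Preliminaries}

Let $\T^d=(\mathbb R/2\pi\Z)^d$ carry normalized Lebesgue measure, and let $\varphi_k(x)=e^{\ii k\cdot x}$. We write $\|\cdot\|$ for the $L^2$ norm and its operator norm. Inner products are linear in the first argument. The Sobolev norm is $\|\psi\|_{\Hc^s}^2=\sum_k(1+|k|^2)^s|\ip{\psi}{\varphi_k}|^2$, and $\|\cdot\|_{s\to0}$ is the operator norm from $\Hc^s$ to $L^2$. Let $S_R$ be the orthogonal projection onto the modes with Euclidean length $|k|\le R$. For $r\ge0$, define
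\[
\|V\|_{\Cc^r}:=\|V\|_\infty+\sup_{D\ge1}\,D^r\inf_{V_D\in\Ran S_D}\|V-V_D\|_\infty .
\]
For $r>0$ this is a norm on the H\"older--Zygmund space. For $r=0$ it admits every bounded potential, including discontinuous barriers.

\subsection{Problem Formulation and Goal}

Fix $T>0$. For a real, time-independent potential $V$, let $H=-\Delta+V$ and $F=e^{-\ii TH}$. Other units reduce to these by scaling. For an integer $K\ge1$, let $\Pi$ project onto the modes with $|k|_\infty\le K$, and put $Q=I-\Pi$. Throughout,
\[
0<s\le r+2,\qquad \tau:=K^{-(r+2)}\asymp n^{-(r+2)/d}.
\]
Smoother initial waves are covered by the upper bounds with $s=r+2$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $d,r,s,T$ and the bound $M$ on the potential, but never on $K$ or $q$.

A predictor uses the samples to produce approximations $G_j$ of $F^j$. Our goal is to determine
\[
\Err_q(G_j):=\sup_{\|V\|_{\Cc^r}\le M}\ \max_{1\le j\le q}\ \|G_j-F^j\|_{s\to0}.
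\]
The \emph{horizon} is the largest $q$ for which this is below a fixed small tolerance.

\section{Estimators}

\subsection{The Weakly Unitary Estimator}

The samples are $w_k=F\varphi_k$ for $|k|_\infty\le K$. We postpone inexact solvers to Section~\ref{sec:noise}. The estimator of \cite{pst} is
\[
\Fh=\sum_{|k|_\infty\le K}w_k\ip{\,\cdot\,}{\varphi_k}=F\Pi .
\]
In its iteration, each new truncation error is orthogonal to the part of the old error that survives.

\begin{proposition}\label{prop:weak}
Let $\psi_j=F^j\psi$ satisfy $\|Q\psi_j\|\le b$ for all $j\ge0$. Put $e_j=\Fh^j\psi-\psi_j$ and $\ell_j=Q\Fh^j\psi$. Then
\[
\|e_q\|\le\sqrt q\,b,\qquad e_q=-\sum_{j=0}^{q-1}F^{q-j}\ell_j,\qquad \sum_{j=0}^{q-1}\|\ell_j\|\le2qb .
\]
\end{proposition}

\subsection{The Nearest Unitary}

Regard $B=\Pi F\Pi$ as an operator on $\Ran\Pi$, and write $|B|=(B^*B)^{1/2}$. A unitary $U$ on $\Ran\Pi$ minimizes $\sum_k\|U\varphi_k-w_k\|^2$ exactly when $B=U|B|$. We call any such $U$ a \emph{Procrustes solution} and extend it by zero to $\Ran Q$. All our results hold for every choice of $U$.

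\begin{proposition}\label{prop:polar}
\emph{(i)} Under the hypothesis of Proposition~\ref{prop:weak}, $\|U^q\psi-F^q\psi\|\le(2q+1)b$.

\emph{(ii)} Suppose that $Fu=\lambda u$ with $|\lambda|=1$ and $\|Qu\|\le b$, and that $v\in\Ran\Pi$ satisfies $\|Uv-\lambda v\|\le b$. Put
\[
\Gamma=|\ip{Qu}{(\bar\lambda F-\lambda F^*)v}|,\qquad \sigma=\|(I-BB^*)v\|.
\]
Then $|\ip{U^qu-F^qu}{v}|\ge q(\Gamma/2-b\sigma)-2q^2b^2$.
\end{proposition}

Both propositions hold for any unitary $F$ and are proved in Appendix~\ref{app:abstract}. Part (ii) identifies the danger. If $U$ has an approximate eigenvector $v$ with the same eigenvalue as the true state $u$, then amplitude can flow coherently from $u$ into $v$.

\section{Error Analysis and Prediction Horizons}

\subsection{Upper Bounds}

\begin{theorem}[Upper Bounds]\label{thm:upper}
Let $d\ge1$ and $\|V\|_{\Cc^r}\le M$. For all $K,q\ge1$,
\begin{align*}
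\|\Fh^q-F^q\|_{s\to0}&\lesssim K^{-s}+\sqrt q\,\tau,\\
\|U^q-F^q\|_{s\to0}&\lesssim K^{-s}+q\,\tau,\\
\|S_{K/4}\Fh^q-F^q\|_{s\to0}&\lesssim K^{-s}+q\,\tau^2 .
\end{align*}
\end{theorem}

The roughness of the initial wave is paid for only once. The reason is that the proof, in Appendix~\ref{app:upper}, splits the wave according to its energy, which is conserved. The high-energy part has norm $O(K^{-s})$. The low-energy part has a Fourier tail of size $O(\tau)$ at all times. In particular, for a bounded potential in two dimensions, $\Fh$ remains accurate for order $n^2$ steps. For a $C^\infty$ potential, it retains the one-step rate for any polynomial number of steps.

\subsection{Lower Bounds}

Upper bounds alone cannot rank the predictors. The next theorem shows that all three are attained.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $d\ge2$ and $2T/\pi\notin\Z$. There are $M_0,K_0$ such that, for $M\ge M_0$, $K\ge K_0$ and all $q\ge1$,
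\begin{align*}
\Err_q(\Fh^j)&\gtrsim\min\{1,\ K^{-s}+\sqrt q\,\tau\},\\
\Err_q(U^j)&\gtrsim\min\{1,\ K^{-s}+q\,\tau\},\\
\Err_q(S_{K/4}\Fh^j)&\gtrsim\min\{1,\ K^{-s}+q\,\tau^2\}.
\end{align*}
The same bounds hold when the supremum is taken over $\|V\|_{\Hc^r}\le M$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses a sum of three cosines. Since $F$ sees energy only modulo $2\pi/T$, a smooth state $u$ can share its eigenphase with a state $v$ near the boundary of the queried cube. If $v$ has a tail of size $g$ outside the cube, truncation couples the two states with strength $g\tau$. Under $\Fh$, the state $v$ is also damped at rate $g^2$. Its amplitude is then of order $\min\{qg\tau,\tau/g\}$, which is largest at $g=q^{-1/2}$. The Procrustes repair removes the damping but keeps the coupling. Note that $B^q=\Pi\Fh^q$ still obeys the square-root bound. The loss is therefore caused by raising the singular values of $B$ to one.

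\medskip\noindent\textbf{Comparison to Galerkin methods.}
The horizon $K^{2r+4}$ of $\Fh$ also exceeds that of the Galerkin propagator $e^{-\ii t\Pi H\Pi}$, which is unitary and knows $V$. Take $V=2K^{-r}\cos((K+1)x_1)$ and $\psi=1$. The Galerkin solution is constant. Second-order perturbation theory gives a true ground state $1+O(\tau)$ with energy $-(2+o(1))K^{-2r-2}$. The Galerkin error is thus of order one after order $K^{2r+2}$ steps.

\subsection{Sobolev Potentials and Inexact Solvers}\label{sec:noise}

We now take the hypotheses under which \cite{pst} obtains exponential growth. As there, let $\gamma_n^2=\sum_{|k|_\infty\le K}(1+|k|^2)^{-s}$, which is bounded when $2s>d$.

\begin{theorem}\label{thm:noise}
Let $r>d/2$ and $\|V\|_{\Hc^r}\le M$. Suppose that the samples $w_k$ are orthonormal and $\|w_k-F\varphi_k\|\le\varepsilon$. Then $\Fh_\varepsilon=\sum_kw_k\ip{\,\cdot\,}{\varphi_k}$ satisfies
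\[
\|\Fh_\varepsilon^q-F^q\|_{s\to0}\lesssim K^{-s}+\gamma_n\big(\sqrt q\,\tau+q\,\varepsilon\big).
\]
For an exact solver, also $\|U^q-F^q\|_{s\to0}\lesssim K^{-s}+\gamma_nq\tau$.
\end{theorem}

The proof is in Appendix~\ref{app:noise}. When $2s>d$ and Theorem~\ref{thm:lower} applies, every term is necessary. The term $q\varepsilon$ is attained by $V=0$, $\psi=1$ and $w_k=e^{\ii\varepsilon}F\varphi_k$.

\section{Fixed Potentials and a Safe Repair}

\subsection{The Separation for Generic Potentials}

The potentials in Theorem~\ref{thm:lower} depend on $K$. One might hope that, for a fixed Hamiltonian, the resonances disappear once there are enough samples. In the sense of Baire category, they do not.

\begin{theorem}[Generic Separation]\label{thm:generic}
Let $d\ge2$, $r>d/2$ and $T/\pi\notin\mathbb Q$. There is a dense $G_\delta$ set of real potentials in $\Hc^r$ whose normalized ground state $u$ has the following property. For every $\eta>0$, there are infinitely many $K$ for which every Procrustes solution satisfies
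\begin{equation}\label{eq:generic}
\max_{1\le q\le K^{r+2}}\|U^qu-F^qu\|>K^{-\eta}.
\end{equation}
In contrast, for every real $V\in\Hc^r$ and every $K$,
\[
\max_{1\le q\le K^{r+2}}\|\Fh^qu-F^qu\|\lesssim K^{-(r+2)/2}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:generic}, creates a resonance by an arbitrarily small perturbation of any nonconstant trigonometric polynomial.

\subsection{Restoring Unitarity with a Random Phase}

Exact unitarity is nevertheless compatible with the longer horizon. Choose a partial isometry $G$ with initial space $\Ran Q$ and final space $(\Ran\Fh)^\perp$. It can be computed from the samples, and taken to be the identity on the complement of the space $\Ran\Pi+\Ran\Fh$, whose dimension is at most $2n$. Then
\[
F_\theta:=\Fh+e^{\ii\theta}G
\]
is unitary on all of $L^2$ and reproduces every sample. Draw $\theta$ once, uniformly from $[0,2\pi)$.

\begin{proposition}\label{prop:random}
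If $\|V\|_{\Cc^r}\le M$, then for every $q\ge1$ and $\psi\in\Hc^s$,
\[
\big(\mathbb E\|F_\theta^q\psi-F^q\psi\|^2\big)^{1/2}\lesssim(K^{-s}+\sqrt q\,\tau)\|\psi\|_{\Hc^s}.
\]
If $2s>d$, then also $\mathbb E\|F_\theta^q-F^q\|_{s\to0}\lesssim K^{-s}+\sqrt q\,\tau$.
\end{proposition}

The proof is at the end of Appendix~\ref{app:upper}.

\section{Discussion}

The mass loss of the weakly unitary estimator damps the poorly resolved states near the truncation boundary, and this limits their effect on well resolved states. The nearest unitary removes that protection. For long predictions, our bounds favor iterating $\Fh$ unchanged and filtering once at the end.

The lower bounds concern specific predictors and are not minimax statements. They also rely on resonance. Theorem~\ref{thm:generic} shows that resonances are topologically generic, but we have not determined their effect for almost every $T$ or for a random potential. Sharp rates in dimension one, at the times $T\in\frac\pi2\Z$, and for periodically driven potentials are also left open.

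\appendix

\section{Proofs of Propositions \ref{prop:weak} and \ref{prop:polar}}\label{app:abstract}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
We have $e_0=0$, $\ell_j=Qe_j+Q\psi_j$, and
\begin{equation}\label{eq:rec}
e_{j+1}=F(\Pi e_j-Q\psi_j)=F(e_j-\ell_j).
\end{equation}
The second form gives the formula for $e_q$. The first gives $\|e_{j+1}\|^2=\|e_j\|^2-\|Qe_j\|^2+\|Q\psi_j\|^2$, so
\[
\|e_q\|^2+\sum_{j<q}\|Qe_j\|^2\le qb^2 .
\]
This bounds $\|e_q\|$. By Cauchy--Schwarz it also gives $\sum_{j<q}\|Qe_j\|\le qb$, and the last claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:polar}]
Since $|B^*|U=B$ and $UB^*=|B^*|$, all $x,y\in\Ran\Pi$ satisfy
\[
(I+|B^*|)(Ux-y)=(Bx-y)-U(B^*y-x).
\]
Taking $x=\Pi\psi_j$ and $y=\Pi\psi_{j+1}$ gives
\begin{equation}\label{eq:polar}
(I+|B^*|)(U\Pi\psi_j-\Pi\psi_{j+1})=U\Pi F^*Q\psi_{j+1}-\Pi FQ\psi_j .
\end{equation}
As $I+|B^*|\ge I$, we obtain $\|U\Pi\psi_j-\Pi\psi_{j+1}\|\le2b$. Telescoping and adding $\|Q\psi_q\|$ proves (i).

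For (ii), multiplying $F$ by $\bar\lambda$ multiplies $B$ and $U$ by $\bar\lambda$, so we may assume $\lambda=1$. Put $\xi=U\Pi u-\Pi u$, so that $\|\xi\|\le2b$. Pairing \eqref{eq:polar} with $v$ gives
\[
2\ip{\xi}{v}=\ip{Qu}{FU^*v-F^*v}+\ip{\xi}{(I-|B^*|)v}.
\]
We have $\|U^*v-v\|\le b$. Also $\|(I-|B^*|)v\|\le\sigma$, because $0\le1-t\le1-t^2$ on $[0,1]$. Hence $|\ip{\xi}{v}|\ge\Gamma/2-b^2/2-b\sigma$. Finally,
\[
\ip{U^qu-u}{v}=\sum_{j<q}\ip{\xi}{(U^*)^jv}
\]
differs from $q\ip{\xi}{v}$ by at most $\sum_{j<q}2b\cdot jb\le q^2b^2$.
\end{proof}

\section{Proofs of Theorem \ref{thm:upper} and Proposition \ref{prop:random}}\label{app:upper}

Let $E_R$ be the spectral projection of $H$ onto $(-\infty,R^2]$. It commutes with $F$.

\begin{lemma}\label{lem:tail}
If $\|V\|_{\Cc^r}\le M$, then $\|(I-S_{2R})E_R\|+\|(I-E_{2R})S_R\|\lesssim R^{-r-2}$ for all $R>0$.
\end{lemma}

\begin{proof}
Suppose that $A_1\ge\alpha_1>\alpha_2\ge A_2$ are self-adjoint, with $A_2$ acting on a finite-dimensional space. If $A_1X-XA_2=Y$, then $X=\int_0^\infty e^{-tA_1}Ye^{tA_2}\,dt$, and so $\|X\|\le\|Y\|/(\alpha_1-\alpha_2)$.

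Fix an integer $m\ge(r+2)/2$ and put $D=R/(2m)$. The lemma is trivial for bounded $R$, so assume $D\ge1$. Choose $V_D\in\Ran S_D$ with $\|V-V_D\|_\infty\lesssim R^{-r}$ and $\|V_D\|_\infty\lesssim1$.

Let $X_\rho=(I-S_\rho)E_R$. Then $(-\Delta)X_\rho-X_\rho H=-(I-S_\rho)VE_R$. For $\rho\ge3R/2$, the spectral gap between $-\Delta$ on $\Ran(I-S_\rho)$ and $H$ on $\Ran E_R$ exceeds $R^2$. Since $(I-S_\rho)V_DS_{\rho-D}=0$, we get
\begin{equation}\label{eq:sylv}
\|X_\rho\|\lesssim R^{-2}\big(\|X_{\rho-D}\|+\|(V-V_D)E_R\|\big).
\end{equation}
Applying this $m$ times, starting from $\rho=2R$, gives $\|X_{2R}\|\lesssim R^{-2m}+R^{-r-2}$.

Similarly, $Y_\rho=(I-E_{2R})S_\rho$ satisfies $HY_\rho-Y_\rho(-\Delta)=(I-E_{2R})VS_\rho$. For $\rho\le3R/2$ this gives $\|Y_\rho\|\lesssim R^{-2}(\|Y_{\rho+D}\|+R^{-r})$. Apply it $m$ times, starting from $\rho=R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
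Let $\|\psi\|_{\Hc^s}\le1$. Uniformly in $q$,
\begin{equation}\label{eq:energy}
\|(I-E_R)\psi\|\lesssim R^{-s},\qquad\|(I-S_R)F^q\psi\|\lesssim R^{-s}.
\end{equation}
For the first bound, split $\psi$ with $S_{R/2}$ and use the lemma and $s\le r+2$. For the second, split $\psi$ with $E_{R/2}$ and use the lemma and the first bound.

Put $E=E_{K/2}$. All the operators under comparison are contractions, so $(I-E)\psi$ contributes $O(K^{-s})$ to each error. Since $Q\le I-S_K$, the lemma gives $\|QE\|\lesssim\tau$. Propositions~\ref{prop:weak} and~\ref{prop:polar}(i) therefore apply to $E\psi$ with $b\lesssim\tau\|\psi\|$. This proves the first two bounds.

For the third, let $e_q=(\Fh^q-F^q)E\psi$. Since $E$ commutes with $F$ and $\ell_j\in\Ran Q$,
\begin{equation}\label{eq:super}
\|Ee_q\|\le\|EQ\|\sum_{j<q}\|\ell_j\|\lesssim q\tau^2\|\psi\|.
\end{equation}
Thus $\|S_{K/4}e_q\|\le\|Ee_q\|+\|S_{K/4}(I-E)\|\,\|e_q\|\lesssim q\tau^2$. The remaining term $(I-S_{K/4})F^q\psi$ is $O(K^{-s})$ by \eqref{eq:energy}.
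\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
The operator $F_\theta^q$ is a polynomial in $e^{\ii\theta}$ with constant term $\Fh^q$, so $\mathbb EF_\theta^q=\Fh^q$. By unitarity and \eqref{eq:super}, every $\psi\in L^2$ satisfies
\[
\mathbb E\|(F_\theta^q-F^q)E\psi\|^2=-2\operatorname{Re}\ip{e_q}{F^qE\psi}\lesssim q\tau^2\|\psi\|^2 .
\]
Together with \eqref{eq:energy}, this proves the first claim. For the second, apply the inequality $\|X\|_{s\to0}^2\le\sum_k(1+|k|^2)^{-s}\|X\varphi_k\|^2$ to $X=(F_\theta^q-F^q)E$ and take expectations.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
All three predictors annihilate $\varphi_{(K+1,0,\dots,0)}$, so each error is $\gtrsim K^{-s}\ge\tau$. This also covers bounded $q$. Since $\Err_q$ is nondecreasing, it remains to obtain the terms $\sqrt q\,\tau$ and $q\tau^2$ for $q_0\le q\le c\tau^{-2}$, and the term $q\tau$ for $q\le c\tau^{-1}$. Here $q_0$ and $c>0$ are constants of our choice.

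\medskip\noindent\textbf{Defining the Hamiltonian.}
Fix integers $J\ge r+2$ and $N\ge2J$ with $\sin(2TN^2)\ne0$. This is possible because $2T/\pi\notin\Z$ and consecutive squares are coprime. Put $L=K-J$, $\delta=K^{-r}$, $y=x_1-x_2$ and $z=x_1+x_2$, and let
\[
V=2g\cos(Ny)+W(z),\qquad W(z)=2\kappa\cos z+2\delta\cos(Lz).
\]
The parameters satisfy $0<g\le g_0$, with $g_0$ small, and $0\le\kappa\le\kappa_0:=5+2\pi/T$. Both $\|V\|_{\Cc^r}$ and $\|V\|_{\Hc^r}$ are bounded by a constant $M_0$. The estimates below are uniform in $g$ and $\kappa$, for large $K$.

The map $x\mapsto(y,z)$ is a surjective homomorphism onto $\T^2$, so it preserves normalized measure. We work with functions of $(y,z)$ that are even in each variable and $2\pi/N$-periodic in $y$. On this space, $H$ is the sum of
\[
h_1=-2\partial_y^2+2g\cos(Ny)\qquad\text{and}\qquad h_2=-2\partial_z^2+W.
\]
Write $c_0=1$ and $c_l=\sqrt2\cos(l\,\cdot)$ for $l\ge1$. The product $c_j\otimes c_l$ lies in $\Ran\Pi$ if $j+l\le K$, and in $\Ran Q$ otherwise.

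\medskip\noindent\textbf{The first factor.}
By perturbation theory for simple eigenvalues, the two lowest eigenvalues of $h_1$ on this space, and their normalized real eigenfunctions, are
\[
\mu_0=O(g^2),\quad a_0=1+\beta c_N+O(g^2),\qquad \mu_1=2N^2+O(g^2),\quad a_1=c_N+O(g),
\]
where $\beta=-g/(\sqrt2N^2)$. Let $f=e^{-\ii Th_1}$. Since $1=a_0-\beta a_1+O(g^2)$,
\begin{equation}\label{eq:f}
f^{\pm1}1=1+\beta\big(1-e^{\mp2\ii TN^2}\big)c_N+O(g^2).
\end{equation}

\medskip\noindent\textbf{The second factor.}
Let $\nu_0\le\nu_1\le\cdots$ be the eigenvalues of $h_2$ on even functions, with normalized real eigenfunctions $p_l$ and $p_0>0$. By the min--max principle, $\nu_l$ is continuous in $\kappa$ and $\nu_l=2l^2+O(1)$. We use the equations
\begin{equation}\label{eq:eig}
(\nu_m-2l^2)\ip{p_m}{c_l}=\ip{Wp_m}{c_l}.
\end{equation}
Let $t_j$ be the norm of the part of $p_L$ on the frequencies $|l-L|\ge j$. We claim that
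\[
t_j\lesssim K^{-1}t_{j-1}+\tau\qquad(1\le j\le J).
\]
Indeed, $|\nu_L-2l^2|\ge L$ for $l\ne L$. The term $2\kappa\cos z$ shifts frequencies by one, so it contributes $O(t_{j-1}/K)$. So does $2\delta\cos(Lz)$ acting on the part of $p_L$ with $|l-L|\ge j$. It sends the rest of $p_L$ to frequencies $l<J$ or $l>2L-J$, where the divisor is at least $L^2$. That contribution is $O(\delta/K^2)=O(\tau)$, which proves the claim.

Consequently $t_J\lesssim\tau$ and, after a choice of sign, $p_L=c_L+O(1/K)$. Since $\ip{Wc_L}{c_L}=0$, equation \eqref{eq:eig} gives $\nu_L=2L^2+O(1/K)$. The frequencies $|l-L|<J$ satisfy $l<K<l+N$. Hence every even, $2\pi/N$-periodic function $a$ satisfies
\begin{equation}\label{eq:corner}
\Pi(a\otimes p_L)=\ip{a}{1}\,1\otimes p_L+O(\tau\|a\|).
\end{equation}

Multiplication by $W$ is uniformly bounded on $\Hc^t(\T)$ for $0\le t\le r$, because $\delta L^t\le1$. Bootstrapping in $h_2p_0=\nu_0p_0$ gives $\|p_0\|_{\Hc^{r+2}}\lesssim1$. In particular, $\ip{p_0}{c_l}=O(\tau)$ for $l\ge L-1$, and $\int p_0\ge1/\|p_0\|_\infty\gtrsim1$. Since $Wc_L=\kappa(c_{L-1}+c_{L+1})+\delta(\sqrt2+c_{2L})$, equation \eqref{eq:eig} becomes
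\[
(\nu_0-2L^2)\ip{p_0}{c_L}=\sqrt2\,\delta\int p_0+O(\tau).
\]
Thus $|\ip{p_0}{c_L}|\gtrsim\tau$.

At $\kappa=0$ we have $\nu_0\ge-2$. The trial function $(1-c_1)/\sqrt2$ gives $\nu_0\le3-\sqrt2\kappa$ for every $\kappa$. So $\nu_L-\nu_0$ varies by more than $2\pi/T$ over $[0,\kappa_0]$, and
\begin{equation}\label{eq:tune}
e^{-\ii T(\nu_L-\nu_0)}\ \text{takes every value on the unit circle as $\kappa$ varies.}
\end{equation}

\medskip\noindent\textbf{Defining the test function.}
Let $u=a_1\otimes p_0$, a unit eigenvector of $F$ with eigenvalue $\lambda=e^{-\ii T(\mu_1+\nu_0)}$. Let $\chi=c_N\otimes c_L\in\Ran Q$. The preceding estimates give
\begin{equation}\label{eq:u}
\|u\|_{\Hc^{r+2}}\lesssim1,\qquad\|Qu\|\lesssim\tau,\qquad|\ip{Qu}{\chi}|\gtrsim\tau .
\end{equation}
It therefore suffices to bound the errors on $u$ from below.

\medskip\noindent\textbf{The weakly unitary estimator.}
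Let $v=a_0\otimes p_L$ and $w=a_1\otimes p_L$. By \eqref{eq:corner},
\[
\|\Pi w\|\lesssim g+\tau,\qquad\|Q(v-\beta w)\|\lesssim g^2+\tau .
\]
Given $g$, use \eqref{eq:tune} to arrange $Fv=\lambda v$. Multiply $F$ by $\bar\lambda$, which changes no error norm. Then $Fu=u$, $Fv=v$ and $Fw=\zeta w$, where $\zeta=e^{-2\ii TN^2}+O(g^2)$. Put $\gamma=\ip{Qu}{w}$. Since $w=\chi+O(g+1/K)$, we have $|(1-\zeta)\gamma|\ge c_*\tau$ for a constant $c_*>0$, provided $g_0$ is small.

Apply Proposition~\ref{prop:weak} to $u$. For $j\ge1$, equation \eqref{eq:rec} gives $\ip{e_j}{w}=\zeta(\ip{e_{j-1}}{\Pi w}-\gamma)$. Also $\ip{\ell_j}{w}=\gamma+\ip{e_j}{w}-\ip{e_j}{\Pi w}$. Therefore
\begin{equation}\label{eq:leak}
|\ip{\ell_j}{w}-(1-\zeta)\gamma|\lesssim\sqrt q\,\tau(g+\tau)\qquad(1\le j<q).
\end{equation}
Take $g=g_1/\sqrt q$ for a small constant $g_1$, and suppose that $q\le g_1^4\tau^{-2}$. Then $\tau\le g_1g$, and the left side of \eqref{eq:leak} is at most $c_*\tau/2$. Now use $\ip{e_q}{v}=-\sum_{j<q}\ip{\ell_j}{Qv}$ and $\sum_{j<q}\|\ell_j\|\lesssim q\tau$. With $C$ independent of $g_1$, we obtain
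\[
\|e_q\|\ge|\ip{e_q}{v}|\ge|\beta|\Big((q-1)\frac{c_*\tau}{2}-C\tau\Big)-Cg_1\,gq\tau .
\]
For $g_1$ small and $q\ge q_0$, this is $\gtrsim gq\tau=g_1\sqrt q\,\tau$.

\medskip\noindent\textbf{The filtered estimator.}
For the same potential, \eqref{eq:leak} gives $\|\ell_j\|\ge c_*\tau/2$ for $1\le j<q$. Hence $1-\|\Fh^qu\|^2=\sum_{j<q}\|\ell_j\|^2\gtrsim q\tau^2$, and
\[
\|S_{K/4}\Fh^qu-F^qu\|\ge1-\|\Fh^qu\|\gtrsim q\tau^2 .
\]

\medskip\noindent\textbf{The nearest unitary.}
Return to $F=e^{-\ii TH}$ and choose the parameters afresh. Let $v=\Pi(1\otimes p_L)$ and $\alpha=e^{-\ii T\nu_L}\ip{f1}{1}$. Note that $\ip{f1}{1}=1+O(g^2)$ does not depend on $\kappa$. By \eqref{eq:corner},
\[
v=1\otimes p_L+O(\tau),\qquad Bv=\alpha v+O(\tau),\qquad B^*v=\bar\alpha v+O(\tau).
\]
Thus $(|B|-|\alpha|)v=(|B|+|\alpha|)^{-1}(B^*B-|\alpha|^2)v=O(\tau)$, and so $Uv=(\alpha/|\alpha|)v+O(\tau)$. Use \eqref{eq:tune} to arrange $\alpha/|\alpha|=\lambda$. Proposition~\ref{prop:polar}(ii) then applies with $b\asymp\tau$ and $\sigma\lesssim g^2+\tau$. By \eqref{eq:f},
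\[
(\bar\lambda F-\lambda F^*)v=2\ii\beta\sin(2TN^2)\,\chi+O(g^2+1/K).
\]
Together with \eqref{eq:u}, this gives $\Gamma/2-b\sigma\ge\tau(cg-Cg^2-C/K)$. Fix $g$ to be a small constant. For large $K$ we get $\|U^qu-F^qu\|\ge c'q\tau-Cq^2\tau^2$, which is $\gtrsim q\tau$ when $q\tau$ is below a small constant.
\end{proof}

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}

\begin{proof}
Let $\Lambda=(H+\|V\|_\infty+1)^{1/2}$. We recall the standard equivalence
\begin{equation}\label{eq:equiv}
\|\Lambda^t\phi\|\asymp\|\phi\|_{\Hc^t}\qquad(0\le t\le r+2).
\end{equation}
It holds for $t=0$ and $t=2$ because $V$ is bounded, and in between by interpolation. Since $\Hc^r$ is an algebra, interpolation also shows that $V$ multiplies $\Hc^t$ boundedly for $0\le t\le r$. The identity $\Lambda^2=(1-\Delta)+V+\|V\|_\infty$ then carries \eqref{eq:equiv} from $t$ to $t+2$.

Let $E=E_{K/2}$ and $\|\psi\|_{\Hc^s}\le1$. By \eqref{eq:equiv}, $\|(I-E)\psi\|\lesssim K^{-s}$, and the vectors $\psi_j=F^jE\psi$ are bounded in $\Hc^s$ uniformly in $j$. Since $\Fh_\varepsilon$ is a contraction, it suffices to treat $E\psi$.

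\medskip\noindent\textbf{Bounding the tail.}
Note that $\gamma_n\gtrsim\max\{1,K^{d/2-s}\}$. For $\phi\in\Ran E$, apply Cauchy--Schwarz to the Fourier coefficients inside and outside the cube. With \eqref{eq:equiv}, this gives
\[
\|\phi\|_\infty\lesssim\gamma_n\|\phi\|_{\Hc^s}+K^{d/2-r-2}\|\phi\|_{\Hc^{r+2}}\lesssim\gamma_n\|\phi\|_{\Hc^s}.
\]
Repeat the derivation of \eqref{eq:sylv} with $R=K/2$, $V_D=S_DV$ and $X_\rho=(I-S_\rho)E\Lambda^{-s}$. This is valid because $\Lambda$ commutes with $H$ and $\|V_D\|_\infty\lesssim\|V\|_{\Hc^r}$. The last term becomes
\[
\|(V-V_D)E\Lambda^{-s}\|\lesssim\gamma_n\|V-V_D\|_{L^2}\lesssim\gamma_nK^{-r}.
\]
Iterating gives $\|QE\Lambda^{-s}\|\lesssim\gamma_n\tau$. Hence $\|Q\psi_j\|\le b$ for all $j$, with $b\lesssim\gamma_n\tau$. Proposition~\ref{prop:polar}(i) now gives the claim about $U$.

\medskip\noindent\textbf{Including the solver error.}
Put $Z=\Fh_\varepsilon-F\Pi$. Cauchy--Schwarz gives $\|Z\phi\|\le\varepsilon\gamma_n\|\phi\|_{\Hc^s}$ and $\|Z\|\le\varepsilon\sqrt n$. The errors $e_j=\Fh_\varepsilon^jE\psi-\psi_j$ satisfy
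\[
e_{j+1}=\Fh_\varepsilon e_j-FQ\psi_j+Z\psi_j .
\]
The first two terms are nearly orthogonal:
\[
|\ip{\Fh_\varepsilon e_j}{FQ\psi_j}|=|\ip{Ze_j}{FQ\psi_j}|\lesssim\varepsilon\sqrt n\,K^{-s}\|e_j\|\lesssim\varepsilon\gamma_n\|e_j\|.
\]
Therefore $\|e_{j+1}\|\le(\|e_j\|^2+b^2)^{1/2}+C\varepsilon\gamma_n$. By induction, $\|e_q\|\le\sqrt q\,b+Cq\varepsilon\gamma_n$.
\end{proof}

\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

\begin{proof}
Take the ground state $u$ to be positive. By \eqref{eq:equiv}, $\|u\|_{\Hc^{r+2}}\lesssim1$, so $\|Qu\|\lesssim\tau$. Proposition~\ref{prop:weak} gives the claim about $\Fh$.

Let $\mathcal O_{K,\eta}$ be the set of potentials for which every Procrustes solution satisfies \eqref{eq:generic}. Its complement is closed. Indeed, $F$ and $u$ depend continuously on $V$, the unitary group of $\Ran\Pi$ is compact, and the relation $B=U|B|$ passes to limits. By Baire's theorem, it suffices to prove that $\bigcup_{K\ge K_0}\mathcal O_{K,\eta}$ is dense for every $K_0$ and every $\eta\in(0,1)$.

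We therefore approximate a given nonconstant real trigonometric polynomial $V_0$. Adding a constant to the potential multiplies $F$ and $U$ by the same phase, so assume that $V_0$ has mean zero.

\medskip\noindent\textbf{Defining the perturbation.}
Fix an integer $N$ greater than $|m|_\infty$ for every frequency $m$ of $V_0$. Put
\[
\omega=(N^{d-1},\dots,N,1),\qquad p=(1,-N,0,\dots,0).
\]
Then $\omega\cdot p=0$, whereas $\omega\cdot m\ne0$ for every frequency $m$ of $V_0$. For a large integer $l$, let $k_*=l\omega$, $K=lN^{d-1}$ and $\rho=K^{-\eta/4}$. Write $\phi_j=\varphi_{k_*+j}$ and $\theta_j=e^{-\ii T|k_*+j|^2}$. The modes $\phi_0$ and $\phi_{-p}$ are queried, and $\phi_p$ is not. Fix $\delta_0\in(0,1/2)$ and define, for $|\kappa-1|\le\delta_0$,
\[
V'=\kappa V_0+2\rho\cos(p\cdot x),\qquad V=V'+2\delta_0K^{-r}\cos((k_*+p)\cdot x).
\]
We have $\|V-V_0\|_{\Hc^r}\le C(\delta_0+\rho)$ with $C$ independent of $\delta_0$ and $l$. It is thus enough to find arbitrarily large $l$, and corresponding $\kappa$, with $V\in\mathcal O_{K,\eta}$. From now on, constants may depend on $V_0,\delta_0,\eta$, but not on $l$ or $\kappa$.

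Let $\nu(\kappa)$ be the ground energy of $-\Delta+\kappa V_0$. It is concave, vanishes at $0$, and is negative for $\kappa>0$. So it is strictly decreasing on $(0,\infty)$. Choose $|\zeta|=1$ with $\zeta^{\omega\cdot j}e^{-\ii T|j|^2}\ne1$ for all $j\in\Z^d\setminus\{0\}$. As $T/\pi$ is irrational, this excludes only countably many values. By Weyl's equidistribution theorem for polynomials, we may let $l\to\infty$ along a sequence with
\[
e^{-2\ii Tl}\to\zeta,\qquad\theta_0\to e^{-\ii T\nu(1)}.
\]
Along this sequence, $|\theta_j-\theta_0|$ has a positive limit for each fixed $j\ne0$.

\medskip\noindent\textbf{The propagator near $k_*$.}
Call a bounded family of vectors, indexed by $l$ and $\kappa$, \emph{local} if it lies within $O(\tau)$ of $\operatorname{span}\{\phi_j:|j|\le C\}$ for some fixed $C$. Let $\Theta=e^{\ii T\Delta}$. We claim that $F^{\pm1}$ preserves locality, and that
\begin{align}
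F^{\pm1}\xi&=\Theta^{\pm1}\xi+O(\rho\|\xi\|+\tau)\qquad\text{for local }\xi,\label{eq:loc}\\
\theta_0^{\mp1}F^{\pm1}\phi_0&=\phi_0+\rho\,\frac{e^{\mp\ii T|p|^2}-1}{|p|^2}(\phi_p+\phi_{-p})+O(\rho^2).\label{eq:born}
\end{align}
By linearity, it suffices to treat $\xi=\phi_j$ with $j$ fixed. First consider $H'=-\Delta+V'$. For $|t|\le T$, write $e^{-\ii tH'}\phi_j=\sum_mz_m(t)e^{-\ii t|k_*+m|^2}\phi_m$. Then
\[
\ii\dot z_m=\sum_{m'}\ip{V'}{\varphi_{m-m'}}\,e^{\ii t(|k_*+m|^2-|k_*+m'|^2)}z_{m'} .
\]
For bounded $m$, each term coming from $V_0$ oscillates with frequency $2l\,\omega\cdot(m-m')+O(1)$, whose modulus is $\gtrsim K$. The other terms have coefficient $\rho$.

Let $D$ bound the lengths of the frequencies of $V'$. Put $\Omega_a=\{m:|m-j|\ge aD\}$ and $A_a=\sup_t\|z(t)\|_{\ell^2(\Omega_a)}$, and let $a\ge3$. The system restricted to $\Omega_a$ is Hermitian and has zero initial data. It is forced only by the finite shell $\Omega_{a-1}\setminus\Omega_a$. Hence $A_a$ is at most a constant times the supremum of $|z_m(t)|$ over that shell. For $m$ in the shell, integrate the equation for $z_m$. The terms with coefficient $\rho$ contribute $O(\rho A_{a-2})$. One integration by parts bounds the oscillatory terms by $O(K^{-1}A_{a-3})$. Thus $A_a\le C_a\rho A_{a-3}$. Since $\tau$ is a fixed power of $\rho$, finitely many iterations prove locality.

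The same integration gives, for each fixed $m$,
\[
z_m(t)=\mathbf 1[m=j]-\ii\rho\sum_{m'=m\pm p}\int_0^te^{\ii t'(|k_*+m|^2-|k_*+m'|^2)}z_{m'}(t')\,dt'+O(1/K).
\]
So $z_m=\mathbf 1[m=j]+O(\rho)$. Substituting this back, and using $1/K\le\rho^2$, proves \eqref{eq:loc} and \eqref{eq:born} for $H'$.

It remains to show that $e^{\mp\ii TH}\phi_j=e^{\mp\ii TH'}\phi_j+O(\tau)$. Use Duhamel's formula and locality. Up to a unitary factor and an $O(\tau)$ error, the difference is a finite sum of integrals
\[
\delta_0K^{-r}\int_0^{\pm T}e^{\ii t(|k|^2-|k_*+m|^2)}\,z_m(t)\,e^{\ii t(H-|k|^2)}\varphi_k\,dt,
\]
where $m$ is bounded and $k\in\{m-p,\ 2k_*+m+p\}$. The frequency of the first factor has modulus $\gtrsim K^2$. The other two factors have bounded derivatives, because $(H-|k|^2)\varphi_k=V\varphi_k$. Integration by parts bounds each integral by $O(K^{-r-2})$, and the claim follows.

\medskip\noindent\textbf{Approximating the polar factor.}
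The projection $\Pi$ preserves locality and commutes with $\Theta$. So $Y=I-B^*B=\Pi F^*QF\Pi$ preserves locality on $\Ran\Pi$, and \eqref{eq:loc} gives $\|Y\xi\|\lesssim\rho\|\xi\|+\tau$ for local $\xi$. Fix an integer $a$ with $\rho^a\le\tau$. Then $Y^a\xi=O(\tau)$.

Let $P$ be the Taylor polynomial of $(1-t)^{-1/2}$ of degree $a-1$, and put $\widetilde U=BP(Y)$. We have $B=U\sqrt{I-Y}$ and $|1-\sqrt{1-t}\,P(t)|\lesssim t^a$ on $[0,1]$. Consequently, for every Procrustes solution and every local $\xi\in\Ran\Pi$,
\begin{equation}\label{eq:Utilde}
U\xi=\widetilde U\xi+O(\tau),\qquad\widetilde U\xi=\Theta\xi+O(\rho\|\xi\|+\tau).
\end{equation}
The operator $\widetilde U$ preserves locality and is continuous in $\kappa$.

\medskip\noindent\textbf{Constructing a boundary state.}
We construct local vectors $v_m=\phi_0+O(\rho)$ in $\Ran\Pi$ and numbers $\lambda_m=\theta_0+O(\rho)$, continuous in $\kappa$, such that $(\widetilde U-\lambda_m)v_m=O(\rho^m+\tau)$. Start with $v_1=\phi_0$ and $\lambda_1=\theta_0$. At stage $m$ the residual is local, so it is within $O(\tau)$ of its truncation $\sum_{|j|\le C}\xi_j\phi_j\in\Ran\Pi$. Set
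\[
\lambda_{m+1}=\lambda_m+\xi_0,\qquad v_{m+1}=v_m-\sum_{0<|j|\le C}\frac{\xi_j}{\theta_j-\theta_0}\,\phi_j .
\]
The finitely many denominators are bounded away from zero for large $l$. By \eqref{eq:Utilde}, the new residual is $O(\rho^{m+1}+\tau)$. Put $v=v_a$. Then $Uv=\lambda_av+O(\tau)$, and unitarity forces $|\lambda_a|=1+O(\tau)$. Hence $Uv=\lambda v+O(\tau)$ with $\lambda=\lambda_a/|\lambda_a|$.

\medskip\noindent\textbf{Tuning the resonance.}
The number $\lambda$ is continuous in $\kappa$ and tends uniformly to $e^{-\ii T\nu(1)}$. The ground energy $\nu_V$ of $H$ is continuous in $\kappa$ and tends uniformly to the strictly decreasing function $\nu(\kappa)$. For large $l$, the intermediate value theorem therefore gives $\kappa$ with $|\kappa-1|\le\delta_0$ and $Fu=\lambda u$.

Take the Fourier coefficient of $Hu=\nu_Vu$ at $k_*+p$. Since $\|u\|_{\Hc^{r+2}}\lesssim1$,
\[
(|k_*+p|^2-\nu_V)\ip{u}{\phi_p}=-\delta_0K^{-r}\int u+O(\tau).
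\]
As $\int u\ge1/\|u\|_\infty\gtrsim1$, we get $|\ip{Qu}{\phi_p}|\gtrsim\tau$. The vector $v-\phi_0\in\Ran\Pi$ is local and of size $O(\rho)$. So \eqref{eq:loc} and \eqref{eq:born} yield
\[
Q(\bar\lambda F-\lambda F^*)v=-\frac{2\ii\rho\sin(T|p|^2)}{|p|^2}\,\phi_p+O(\rho^2),\qquad\sigma=\|\Pi FQF^*v\|\lesssim\rho^2 .
\]
The sine is nonzero because $T/\pi$ is irrational. Thus $\Gamma\gtrsim\rho\tau$, and Proposition~\ref{prop:polar}(ii) with $b\asymp\tau$ gives
\[
\|U^qu-F^qu\|\ge cq\rho\tau-Cq^2\tau^2 .
\]
Choose $q=\lfloor c\rho/(2C\tau)\rfloor$, which lies in $[1,K^{r+2}]$ for large $l$. The error is then $\gtrsim\rho^2=K^{-\eta/2}$, which exceeds $K^{-\eta}$ for large $l$. Hence $V\in\mathcal O_{K,\eta}$.
\end{proof}

\end{document}
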